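\documentclass[12pt]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Leb}{Leb}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}

\title[Mixing iterates are finite-dimensional]{Gradient Descent in Hilbert Spaces:\\ $\phi$- or $\beta$-Mixing of the Iterates Forces Finite Dimension}
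\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether gradient descent in a Hilbert space passes the $\phi$- or $\beta$-mixing of a strictly stationary Markov chain of samples on to its iterates. We show that it can do so only in finite dimension. The losses are smooth and strongly convex with a norm-separable set of Hessians, and the step size is any constant below the inverse smoothness constant. If one $\beta$-mixing coefficient of the joint chain of samples and iterates is less than one, then the law of the iterate given the current sample has finite Hausdorff dimension. For quadratic losses this law is carried by a finite-dimensional affine subspace. The Hessians need not commute, and the noise is arbitrary apart from a logarithmic moment. We deduce necessary and sufficient conditions for the mixing of noisy gradient descent and of online regularized kernel regression.
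\end{abstract}
\maketitle

\section{Introduction}
Let $(V_z)_{z\in Z}$ be $\kappa$-strongly convex, $\eta$-smooth losses on a separable real Hilbert space $W$, and let the samples $(z_t)$ form a strictly stationary Markov chain with marginal law $\rho$. Roy and Saminger-Platz \cite{RS1} call the resulting stochastic gradient method strictly stationary Markov chain gradient descent (SS-MGD). For quadratic losses and decreasing step sizes, they study its error in terms of the $\phi$- and $\beta$-mixing coefficients of the samples. With a constant step size $0<\gamma<1/\eta$ the method reads
\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-\gamma\nabla V_{z_t}(w_t).
\end{equation}
In equilibrium the pairs $s_t=(z_t,w_t)$ again form a strictly stationary Markov chain, which has mixing coefficients $\tilde\phi_n$ and $\tilde\beta_n$ of its own. Our question is when this output has the mixing property that was assumed of the input.

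Our findings are as follows. Suppose that the Hessians form a separable set in operator norm, and let $\pi_z$ be the law of $w_t$ given $z_t=z$. Then either
\[
\tilde\beta_n=\tilde\phi_n=1\qquad\text{for every }n,
\]
or there is a finite $d$ such that almost every $\pi_z$ is carried by a set of Hausdorff dimension at most $d$ (Theorem~\ref{thm:general}). In the first case one can decide without error whether two states were taken $n$ steps apart from one run or from two independent runs, however large $n$ is.

For quadratic losses the second alternative becomes linear: almost every $\pi_z$ is carried by an affine subspace of bounded dimension (Theorem~\ref{thm:quadratic}). If moreover the samples are independent, or have a positive transition density, then one finite-dimensional subspace contains the gradients at the optimum and is invariant under the Hessians (Corollary~\ref{cor:invariant}).

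Two exact criteria follow. Gradient descent with injected nondegenerate noise is $\beta$-mixing if and only if $\dim W<\infty$, whatever the law of that noise. The online regularized kernel algorithm of \cite{SY,RS2}, with label noise that has a density, is $\beta$-mixing if and only if its covariance operator has finite rank. The theorems are sharp in several respects. They fail at $\gamma=1/\eta$, without separability, without the conditioning on $z_t$, and with strong mixing in place of $\beta$-mixing.

Earlier work on the mixing of such recursions consists mainly of sufficient conditions and of examples. In $\mathbb R^d$, Pham and Tran \cite{PT} and Mokkadem \cite{Mok} obtain $\beta$-mixing of linear models from a density of the innovations, and Andrews \cite{And} shows that discrete innovations can destroy it. For constant step-size stochastic gradient descent in $\mathbb R^d$, Dieuleveut \emph{et al.} \cite{DDB} prove convergence in Wasserstein distance, while Yu \emph{et al.} \cite{YBVE} and Merad and Ga\"iffas \cite{MG} prove convergence in total variation when the noise has a density component. For dependent inputs, Truquet \cite{Tru} and Lovas \cite{Lov} transfer strong mixing from input to output under coupling conditions. Kuksin and Shirikyan \cite{KS} and Gerencs\'er and R\'asonyi \cite{GR} prove convergence in total variation for finite-dimensional systems with dependent noise; the infinite-dimensional result of Gao and Kuksin \cite{GK} is in the dual-Lipschitz distance. Some autoregressions in Banach spaces are $\beta$-mixing \cite{AM}. It is nevertheless well known that transition laws in infinite dimension are often mutually singular, and this motivates the theories of Hairer \emph{et al.} \cite{HMS} and of Tong and van Handel \cite{TvH}. For linear Gaussian models the Feldman--H\'ajek theorem decides the matter. The closest distribution-free results that we know are the theorems of Sudakov \cite{Sud} and Feldman \cite{Fel} on the nonexistence of measures that are quasi-invariant under too many translations.

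In contrast, we prove a necessary condition that holds for every noise law, with random and noncommuting Hessians. To our knowledge no such condition was known, even for independent samples. The results on translations do not apply, because a change of the initial point is transmitted by an operator that depends on the noise. We use mixing to find a compact set whose short chords can be added approximately. A topological argument, in the spirit of Riesz's theorem on locally compact normed spaces, shows that this set is doubling. For quadratic losses we then show that its small simplices have less volume than the dynamics allows in an infinite-dimensional span.

Section~\ref{sec:dep} recalls the mixing coefficients. Section~\ref{sec:general} treats general losses and Section~\ref{sec:quadratic} treats quadratic ones. Section~\ref{sec:criteria} contains the two criteria and the counterexamples. The established results that we use are collected in Appendix~\ref{app}.

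\section{The mixing coefficients of a stationary chain}\label{sec:dep}
All state spaces are standard Borel, and $\TV(\mu,\mu')=\sup_S|\mu(S)-\mu'(S)|$. We refer to Bradley \cite{Bra} for the material of this section.

\begin{definition}
For a strictly stationary Markov chain $(y_t)$ with kernel $P$ and marginal law $\sigma$, put
\[
\beta_n=\TV\bigl(\Law(y_0,y_n),\sigma\otimes\sigma\bigr),\qquad
\phi_n=\esssup_{y}\,\TV\bigl(P^n(y,\cdot),\sigma\bigr).
\]
The chain is \textbf{$\beta$-mixing} if $\beta_n\to0$, and \textbf{$\phi$-mixing} if $\phi_n\to0$.
\end{definition}

Since $\beta_n\le\phi_n\le1$, a necessary condition for $\beta$-mixing is also necessary for $\phi$-mixing. If $p$ is the density of the absolutely continuous part of $\Law(y_0,y_n)$ with respect to $\sigma\otimes\sigma$, then
\begin{equation}\label{eq:beta}
1-\beta_n=\int\min(p,1)\,d(\sigma\otimes\sigma)\le(\sigma\otimes\sigma)(p>0).
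\end{equation}
In particular, $\beta_n=1$ exactly when these two laws are mutually singular.

\subsection{Example}\label{ex:gauss}
Let $w_{t+1}=mw_t+\xi_t$, where $0<m<1$ and the $\xi_t$ are i.i.d.\ centered Gaussian vectors with a covariance of infinite rank. In an eigenbasis of the covariance, the standardized coordinates of $w_0$ and $w_n$ form i.i.d.\ pairs with correlation $m^n$. The averages of their products tend to $m^n$ under the joint law and to $0$ under the product law. Hence $\beta_n=1$ for all $n$. On the other hand, the maximal correlation of $w_0$ and $w_n$ is $m^n$, so the chain is strongly mixing. The singularity argument uses infinitely many independent coordinates, and these are not available in what follows.

\section{Mixing of the stationary gradient descent iterates in Hilbert spaces}\label{sec:general}
Throughout, $(z_t)_{t\in\mathbb Z}$ is a strictly stationary $\beta$-mixing Markov chain on $Z$, with marginal law $\rho$ and coefficients $\beta_n$. Closed balls of $W$ are written $\Ball(x,r)$. We make three assumptions.

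\begin{assumption}\label{A1}
The map $(z,w)\mapsto\nabla V_z(w)$ is Borel, and
\[
\int\log^+\|\nabla V_z(0)\|\,d\rho(z)<\infty .
\]
\end{assumption}

\begin{assumption}\label{A2}
Each $V_z$ is twice Fr\'echet differentiable with $\kappa I\le\nabla^2V_z(w)\le\eta I$, where $0<\kappa\le\eta$. The step size satisfies $0<\gamma<1/\eta$.
\end{assumption}

\begin{assumption}\label{A3}
The set $\{\nabla^2V_z(w):z\in Z,\ w\in W\}$ is separable in operator norm.
\end{assumption}

Given Assumption~\ref{A2}, the moment condition is weaker than the bounded noise at the optimum that is assumed in \cite{RS1}. Assumption~\ref{A3} holds if the Hessians are compact perturbations of a fixed operator, as for regularized generalized linear models. It also holds if $Z$ is a separable metric space and the Hessian is norm-continuous in $(z,w)$. For quadratic losses, $\nabla V_z(w)=A(z)w+B(z)$, it amounts to Bochner measurability of the operator-valued random variable $A$.

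Put $F_z(w)=w-\gamma\nabla V_z(w)$, $m=1-\gamma\eta$ and $q=1-\gamma\kappa$. Then $0<m\le q<1$ and
\begin{equation}\label{eq:bilip}
m\|x-x'\|\le\|F_z(x)-F_z(x')\|\le q\|x-x'\| .
\end{equation}
Let $\Phi_t=F_{z_{-1}}\circ\dots\circ F_{z_{-t}}$. By Assumption~\ref{A1}, the shift-invariant event
\[
\Omega_0=\Bigl\{\sum_{t\ge1}q^t\|\nabla V_{z_{-t}}(0)\|<\infty\Bigr\}
\]
has probability one. On it the limit $w_0=\lim_t\Phi_t(0)$ exists; elsewhere put $w_0=0$. Shifting time gives the stationary solution $(w_t)$ of \eqref{eq:sgd}. As $w_t$ is a function of the samples before time $t$, the pairs $s_t=(z_t,w_t)$ form a strictly stationary Markov chain. We denote its marginal law by $\pi$ and its coefficients by $\tilde\beta_n$ and $\tilde\phi_n$. It is a factor of $(z_t)$, so it is mixing in the ergodic-theoretic sense. Lemma~\ref{lem:01} therefore gives
\begin{equation}\label{eq:01}
\tilde\beta_n<1\text{ for some }n\quad\Longleftrightarrow\quad\tilde\beta_n\to0 .
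\end{equation}

Fix a version of the time-reversed kernel of the samples. Let $\mathbb P_u$ be the corresponding law of $(z_0,z_{-1},\dots)$ started at $z_0=u$, and let $\pi_u$ be the law of $w_0$ under $\mathbb P_u$. Thus $\pi(du,dx)=\rho(du)\pi_u(dx)$. For $\rho$-almost every $u$ we have $\mathbb P_u(\Omega_0)=1$. For such $u$ and every Borel set $C\subset W$, the Markov property and L\'evy's zero--one law give
\begin{equation}\label{eq:levy}
\pi_{z_{-t}}(\Phi_t^{-1}C)=\mathbb P_u(w_0\in C\mid z_0,\dots,z_{-t})\longrightarrow\mathbf 1_C(w_0)\qquad\mathbb P_u\text{-a.s.}
\end{equation}

We prepare Theorem~\ref{thm:general} by four propositions and a lemma. They concern sets on which a random map forgets its argument exactly, while its derivative stays close to one fixed operator.

\begin{definition}\label{def:reset}
Let $a\in(0,1]$ and $\eps>0$. A compact set $C\subset W$ is an \textbf{$(a,\eps)$-reset set} if there are a probability measure $\nu$ on $C$, a linear operator $X$ with $a\|v\|\le\|Xv\|\le\|v\|$ for all $v$, a number $r_*>0$, a measurable family $(G_\zeta)_{\zeta\in\Xi}$ of $1$-Lipschitz maps of $W$, and probability measures $(\mu^x)_{x\in C}$ on $\Xi$ such that:
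\begin{enumerate}
\item[(R1)] for every $x\in C$, the point $G_\zeta(x)$ has law $\nu$ under $\mu^x$;
\item[(R2)] the map $x\mapsto\mu^x$ is continuous in total variation;
\item[(R3)] for every $x\in C$ and $\mu^x$-almost every $\zeta$,
\[
\|G_\zeta(x+v)-G_\zeta(x)-Xv\|\le\eps\|v\|\qquad\text{whenever }\|v\|\le r_* .
\]
\end{enumerate}
The reset set is \textbf{affine} if all the maps $G_\zeta$ are affine.
\end{definition}

For a reset set $C$ we write
\[
D=C-C,\qquad D_r=D\cap\Ball(0,r),\qquad
\omega(r)=\sup_{\|x-x'\|\le r}\TV(\mu^x,\mu^{x'}).
\]
The sets $D$ and $D_r$ are compact and symmetric, and they contain $0$. By compactness of $C$, $\omega(r)\to0$ as $r\to0$.

The first proposition refines the classical construction of small sets \cite{Ore}.

\begin{proposition}\label{prop:reset}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold and that $\tilde\beta_n<1/2$. Put $a=m^{2n}$. For every $u$ in a set of positive $\rho$-measure there is a Borel set $E_u\subset W$ with $\pi_u(E_u)>0$ and the following property. For every $\eps>0$, every Borel set $E\subset E_u$ with $\pi_u(E)>0$ contains an $(a,\eps)$-reset set $C$ with $\pi_u(C)>0$. For quadratic losses, $C$ is affine.
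\end{proposition}

\begin{proof}
\emph{Step 1: fixing the samples at both ends.}
For $\bz=(z_0,\dots,z_{n-1})$ write $F_{\bz}=F_{z_{n-1}}\circ\dots\circ F_{z_0}$. Let $\mu_{u,u'}$ be a version of the law of $\bz$ given $(z_0,z_n)=(u,u')$. Since $w_0$ is independent of the later samples given $z_0$, the corresponding conditional law of $(w_0,w_n)$ is
\[
Q_{u,u'}(dx,dy)=\pi_u(dx)\,\mu_{u,u'}\bigl(F_{\bz}(x)\in dy\bigr).
\]
Let $p$ and $p_0$ be the densities of the absolutely continuous parts of $\Law(s_0,s_n)$ and $\Law(z_0,z_n)$, with respect to $\pi\otimes\pi$ and $\rho\otimes\rho$. Discard a $\rho\otimes\rho$-null set that carries the singular part of $\Law(z_0,z_n)$, and disintegrate. This gives, for $\rho\otimes\rho$-almost every $(u,u')$,
\begin{equation}\label{eq:disint}
p_0(u,u')\,Q_{u,u'}(dx,dy)\ge p\bigl((u,x),(u',y)\bigr)\,\pi_u(dx)\pi_{u'}(dy).
\end{equation}
By \eqref{eq:beta}, the set $\{p>0\}$ has measure greater than $1/2$, so it meets its transpose in positive measure. By Fubini's theorem, for every $u$ in a set of positive measure we can choose $u'$ such that \eqref{eq:disint} holds for both $(u,u')$ and $(u',u)$, and such that
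\[
R=\bigl\{(x,y):p((u,x),(u',y))\,p((u',y),(u,x))>0\bigr\}
\]
has positive $\pi_u\otimes\pi_{u'}$-measure. Let $E_u=\{x:\pi_{u'}\{y:(x,y)\in R\}>0\}$. Now fix $E$ and $\eps$.

\emph{Step 2: fixing the derivative.}
By the chain rule and Assumption~\ref{A3}, the derivatives of the maps $F_{\bz}$ form a separable set of operators. Enumerate as $(X_i,r_i)$, $i\ge1$, the pairs that consist of an element of a countable dense subset and a positive rational. Then $m^n\|v\|\le\|X_iv\|\le\|v\|$. By Fr\'echet differentiability, the Borel sets
\[
T_i=\bigl\{(\bz,x):\|F_{\bz}(x+v)-F_{\bz}(x)-X_iv\|\le\tfrac\eps2\|v\|\text{ for all }\|v\|\le r_i\bigr\}
\]
cover $Z^n\times W$. Consider the measures
\[
\pi_u(dx)\,\mu_{u,u'}\bigl((\bz,x)\in T_i,\ F_{\bz}(x)\in dy\bigr).
\]
Let $p_i(x,y)$ be the density of the absolutely continuous part of the $i$th measure with respect to $\pi_u\otimes\pi_{u'}$, truncated at $1$. Define $p_i'(y,x)$ in the same way with $u$ and $u'$ exchanged. The sum of the displayed measures dominates $Q_{u,u'}$, and a countable sum of singular measures is singular. Hence \eqref{eq:disint} gives $\sum_{i\ge1}p_i(x,y)>0$ almost everywhere on $R$. The same holds for $\sum_{i\ge1}p_i'(y,x)$.

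There are therefore indices $i,l$ and a number $\delta>0$ such that the functions
\[
f_x=p_i(x,\cdot),\qquad f_x'=p_l'(\cdot,x),
\]
which lie in the unit ball of $L^2(\pi_{u'})$, satisfy $\langle f_x,f'_x\rangle\ge2\delta$ on a subset of $E$ of positive measure. Since $L^2(\pi_{u'})$ is separable, this subset contains a Borel set $E'$ of positive measure on which $\|f'_x-f'_{x'}\|\le\delta$. Thus $\langle f_x,f'_{x'}\rangle\ge\delta$ for all $x,x'\in E'$.

Let $\Xi=Z^n\times Z^n$ and $\mu=\mu_{u,u'}\otimes\mu_{u',u}$. For $\zeta=(\bz,\bz')$ put
\[
G_\zeta=F_{\bz'}\circ F_{\bz},\qquad
\chi_x(\zeta)=\mathbf 1_{T_i}(\bz,x)\,\mathbf 1_{T_l}(\bz',F_{\bz}(x)).
\]
All the maps and operators involved are $1$-Lipschitz. So when $\chi_x(\zeta)=1$, the inequality in (R3) holds with $X=X_lX_i$ and $r_*=\min(r_i,r_l)$. Composing the two transitions gives
\begin{align}
\pi_u(dx)\,\mu\bigl(\chi_x=1,\ G_\zeta(x)\in dx'\bigr)
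&\ge\langle f_x,f'_{x'}\rangle\,\pi_u(dx)\pi_u(dx')\notag\\
&\ge\delta\,\mathbf 1_{E'}(x)\mathbf 1_{E'}(x')\,\pi_u(dx)\pi_u(dx').\label{eq:minor}
\end{align}

\emph{Step 3: continuity.}
Let $\psi(x,x')\in[0,1]$ be the density of the last measure in \eqref{eq:minor} with respect to the first. Put $g_x(\zeta)=\chi_x(\zeta)\psi(x,G_\zeta(x))$. After removing a null set from $E'$, we have
\begin{equation}\label{eq:exact}
\int g_x(\zeta)\,f(G_\zeta(x))\,d\mu(\zeta)=\delta\int_{E'}f\,d\pi_u
\end{equation}
for all $x\in E'$ and all bounded Borel $f$. The map $x\mapsto g_x$ is Borel with values in the separable space $L^1(\mu)$. By Lusin's theorem it is continuous on a compact set $C\subset E'$ with $\pi_u(C)>0$. Define
\[
\nu=\pi_u(\,\cdot\mid C),\qquad
\mu^x(d\zeta)=\frac{g_x(\zeta)\,\mathbf 1_C(G_\zeta(x))}{\delta\,\pi_u(C)}\,\mu(d\zeta).
\]
Then (R1) follows from \eqref{eq:exact}, and (R3) follows from $g_x\le\chi_x$.

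It remains to check (R2). For bounded continuous $f$, the map $x\mapsto g_x\,f(G_{\cdot}(x))$ is continuous from $C$ to $L^1(\mu)$, by dominated convergence. By \eqref{eq:exact} it differs from $x\mapsto g_x\,\mathbf 1_C(G_{\cdot}(x))$ by at most $\delta\|f-\mathbf 1_C\|_{L^1(\pi_u)}$, uniformly in $x$. The latter map is thus a uniform limit of continuous maps.
\end{proof}

Next we show that short chords of a reset set can be added.

\begin{lemma}\label{lem:sums}
Let $C$ be an $(a,\eps)$-reset set and let $N\in\mathbb N$. For all sufficiently small $r$,
\[
\dist(NXv,D)\le(\eps+N^{-1/2})Nr\qquad\text{for every }v\in\conv D_r .
\]
\end{lemma}

\begin{proof}
Take $r\le r_*$ with $N\omega(r)<1$. Let $h=x'-x\in D_r$ with $x,x'\in C$. For a closed set $S\subset W$ put $S'=\{y:\dist(y,S+Xh)\le\eps r\}$. By (R1) and (R3),
\[
\nu(S')=\mu^{x'}(G_\zeta(x')\in S')\ge\mu^x(G_\zeta(x')\in S')-\omega(r)\ge\nu(S)-\omega(r).
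\]
Apply this successively to $h_1,\dots,h_N\in D_r$, starting from $S=C$. The last set has $\nu$-measure at least $1-N\omega(r)>0$, so it meets $C$. Hence
\[
\dist\bigl(X(h_1+\dots+h_N),D\bigr)\le N\eps r .
\]
By Lemma~\ref{lem:maurey}, the $h_i$ can be chosen so that $\|Nv-\sum_ih_i\|\le\sqrt N\,r$.
\end{proof}

Lemma~\ref{lem:sums} moves information from one scale to a larger one, but each use distorts distances. To cross arbitrarily many scales we carry a quantity that distortion does not change. Let $\mathbb S^k$ be the unit sphere of $\mathbb R^{k+1}$. We say that $D$ \emph{shadows a $k$-sphere at radius $r$} if there is an odd continuous map $f:\mathbb S^k\to W$ with
\[
\|f(e)\|=r\quad\text{and}\quad\dist(f(e),D)<r/4\qquad\text{for all }e\in\mathbb S^k .
\]

\begin{proposition}\label{prop:sphere}
Let $C$ be an $(a,a/32)$-reset set. There is $k\in\mathbb N$ such that $D$ does not shadow a $k$-sphere at any radius $r>0$.
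\end{proposition}

\begin{proof}
Fix $N>(32/a)^2$. Choose $r_0>0$ such that Lemma~\ref{lem:sums} applies to all radii up to $2r_0$. Since $D$ is compact, it lies within distance $r_0/2$ of a subspace $L$ of some finite dimension $k\ge1$.

Suppose that $f$ is a map as above with $r>r_0$. Then
\[
\dist(f(e),L)<r/4+r_0/2<\|f(e)\| .
\]
The orthogonal projection of $f$ onto $L$ is therefore an odd continuous map without zeros. This contradicts Lemma~\ref{lem:borsuk}.

Suppose now that $r\le r_0$. By compactness of $\mathbb S^k$, there is a finite symmetric set $\{h_i\}\subset D_{2r}$ such that each $f(e)$ is at distance less than $r/4$ from some $h_i$. Put
\[
g(e)=\frac{\sum_i(r/4-\|f(e)-h_i\|)_+\,h_i}{\sum_i(r/4-\|f(e)-h_i\|)_+}.
\]
This map is odd and continuous, with values in $\conv D_{2r}$. Also $\|g(e)-f(e)\|\le r/4$, so $\|Xg(e)\|\ge ar/2$. As $0\in D_{2r}$, it follows that
\[
v(e)=\frac{ar}{2\|Xg(e)\|}\,g(e)\in\conv D_{2r}.
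\]
The odd continuous map $f'=NXv$ has constant norm $r'=Nar/2\ge2r$. By Lemma~\ref{lem:sums},
\[
\dist(f'(e),D)<\frac a{16}\cdot2Nr=\frac{r'}4 .
\]
So $D$ shadows a $k$-sphere at radius $r'$. After finitely many repetitions the radius exceeds $r_0$, which we have excluded.
\end{proof}

A set is $r$-separated if its points are at mutual distance at least $r$. We call a compact set $C$ \emph{doubling with constant $\Gamma$} if, for all sufficiently small $r$, each ball $\Ball(y,2r)$ with $y\in C$ contains at most $\Gamma$ points of any $r$-separated subset of $C$.

\begin{proposition}\label{prop:doubling}
Let $C$ and $k$ be as in Proposition~\ref{prop:sphere}, and put $b=8^{-k-1}(k+1)^{-(k+1)/2}$. Every $(a,ab/8)$-reset set $C'\subset C$ is doubling with constant $9^k$.
\end{proposition}

\begin{proof}
Mark the objects attached to $C'$ with a prime, so that $D'\subset D$. Fix $N>(8/(ab))^2$, and let $r$ be small enough for Lemma~\ref{lem:sums} to apply to $C'$. We claim that $D'_r$ lies within distance $r/8$ of a subspace of dimension at most $k$.

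If not, we can choose $h_0,\dots,h_k\in D'_r$, each at distance more than $r/8$ from the span of its predecessors. Let $T:\mathbb R^{k+1}\to W$ be the operator with these columns. The product of its singular values is at least $(r/8)^{k+1}$, and each is at most $r\sqrt{k+1}$. So the least singular value is at least $br\sqrt{k+1}$. If $v=Tc$ and $\|v\|\le br$, it follows that $\sum_i|c_i|\le1$, and hence $v\in\conv D'_r$.

The range of $X'T$ has dimension $k+1$. Each of its vectors of norm $R=Nabr$ is of the form $NX'v$ with $v$ as above. By Lemma~\ref{lem:sums}, the distance from such a vector to $D$ is less than $(ab/4)Nr=R/4$. So $D$ shadows a $k$-sphere, contrary to Proposition~\ref{prop:sphere}. This proves the claim.

Now take an $r$-separated subset of $C'\cap\Ball(y,2r)$, with $y\in C'$ and $r$ small. Subtract $y$ and project onto the subspace that the claim provides at radius $2r$. The images are $(r/2)$-separated and lie in a ball of radius $2r$ and dimension at most $k$. Comparing volumes shows that there are at most $9^k$ of them.
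\end{proof}

The last preparatory result relates one doubling set to the laws $\pi_z$ for all typical $z$.

\begin{proposition}\label{prop:pullback}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold and that $\tilde\beta_n<1$ for some $n$. Let $\mathcal J$ be a countable family of Borel subsets of $Z$. For some $a\in(0,1]$ there is a doubling $(a,a/2)$-reset set $C$, affine if the losses are quadratic, with the following property. If $J\in\mathcal J$, $\rho(J)>0$ and $\delta>0$, then for infinitely many $t$ there are a state $z\in J$ and a composition $\Phi$ of $t$ update maps such that
\[
\pi_z(\Phi^{-1}C)>1-\delta .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:01} we may assume $\tilde\beta_n<1/2$. The sample chain is ergodic. So for almost every $u$, the sequence $(z_{-t})$ visits each $J\in\mathcal J$ of positive measure infinitely often, $\mathbb P_u$-almost surely. Choose such a $u$ for which \eqref{eq:levy} and the conclusion of Proposition~\ref{prop:reset} also hold.

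Take an $(a,a/32)$-reset set $C_0\subset E_u$ with $\pi_u(C_0)>0$, and let $k$ and $b$ be the numbers attached to it above. A second use of Proposition~\ref{prop:reset} gives an $(a,ab/8)$-reset set $C\subset C_0$ with $\pi_u(C)>0$. It is doubling by Proposition~\ref{prop:doubling}, and it is also an $(a,a/2)$-reset set. The event $\{w_0\in C\}$ has positive $\mathbb P_u$-probability. Almost surely on this event, $\pi_{z_{-t}}(\Phi_t^{-1}C)\to1$ by \eqref{eq:levy}, and $z_{-t}\in J$ infinitely often.
\end{proof}

For a probability measure $\sigma$ on $W$, the upper local dimension at $x$ is
\[
\overline{\dim}(\sigma,x)=\limsup_{r\to0}\frac{\log\sigma(\Ball(x,r))}{\log r}.
\]
It is unchanged if $r$ is restricted to powers of $2$. We can now prove our first main result.

\begin{theorem}\label{thm:general}
Let $(z_t)$ be a strictly stationary $\beta$-mixing Markov chain, and let Assumptions~\ref{A1}--\ref{A3} hold. If $\tilde\beta_n<1$ or $\tilde\phi_n<1$ for some $n$, then there is $d<\infty$ such that
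\[
\overline{\dim}(\pi_z,x)\le d\qquad\text{for }\pi\text{-almost every }(z,x).
\]
In particular, for $\rho$-almost every $z$, the law $\pi_z$ is carried by a set of Hausdorff dimension at most $d$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:pullback} to the Borel sets
\[
J_{d,c}=\bigl\{z:\pi_z\{x:\overline{\dim}(\pi_z,x)>d\}\ge c\bigr\},\qquad d\in\mathbb N,\ c\in\mathbb Q\cap(0,1).
\]
Let $\Gamma$ be the doubling constant of the resulting set $C$. Let $\mathcal N(r)$ be the least number of balls of radius $r$, centered in $C$, that cover $C$. A maximal $r$-separated subset gives such a cover, so $\mathcal N(r)\le\Gamma\mathcal N(2r)$ for small $r$. Hence $\mathcal N(r)=O(r^{-d_0})$ with $d_0=\log_2\Gamma$. Fix an integer $d>d_0$.

Let $\Phi$ be any finite composition of update maps, and put $S=\Phi^{-1}C$. By the lower bound in \eqref{eq:bilip}, $S$ can be covered by $O(r^{-d_0})$ Borel sets of diameter at most $r$. For every probability measure $\sigma$, therefore,
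\[
\sigma\{x\in S:\sigma(\Ball(x,r))<r^d\}=O(r^{d-d_0}).
\]
The Borel--Cantelli lemma along powers of $2$ gives $\overline{\dim}(\sigma,x)\le d$ for $\sigma$-almost every $x\in S$. Thus $\pi_z(\Phi^{-1}C)\le1-c$ for all $z\in J_{d,c}$ and all $\Phi$. Proposition~\ref{prop:pullback} now forces $\rho(J_{d,c})=0$ for every $c$, which is the first assertion. The second is its standard consequence by the $5r$-covering lemma.
\end{proof}

\begin{remark}
Starting the algorithm from a fixed point does not help. By \eqref{eq:bilip}, the law of $(s_t,s_{t+n})$ then converges weakly to its stationary counterpart as $t\to\infty$, for any compatible Polish topology on $Z$. Total variation is weakly lower semicontinuous. So the coefficient $\sup_t\beta(\sigma(s_t),\sigma(s_{t+n}))$ of the nonstationary chain is at least $\tilde\beta_n$.
\end{remark}

\section{Quadratic losses}\label{sec:quadratic}
A set of finite Hausdorff dimension, even a smooth curve, can span an infinite-dimensional space. We now exclude this when $\nabla V_z(w)=A(z)w+B(z)$, which is the setting of \cite{RS1,SY}. For $x_0,\dots,x_j\in W$ put
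\[
\Delta(x_0,\dots,x_j)=(x_1-x_0)\wedge\dots\wedge(x_j-x_0),
\]
an element of the $j$th Hilbert exterior power of $W$. Its norm is the volume of the parallelepiped spanned by the $x_i-x_0$. The map $\Delta$ is alternating, and it is affine in each argument. For a compact set $C$ let
\[
\vol_j(r)=\sup\bigl\{\|\Delta(x_0,\dots,x_j)\|:x_i\in C,\ \diam\{x_0,\dots,x_j\}\le r\bigr\}.
\]

\begin{proposition}\label{prop:volume}
Let $C$ be a doubling affine $(a,a/2)$-reset set. For every $\tau>0$ there is $j\in\mathbb N$ such that $\vol_j(r)=O(r^{\tau j})$ as $r\to0$.
\end{proposition}

\begin{proof}
Let $\Gamma$ be the doubling constant and fix $j$. Take $r$ so small that the doubling property holds and $j\omega(r)\le1/2$. Let $x_0,\dots,x_j\in C$ have diameter at most $r$. The minimum $\underline\mu$ of the measures $\mu^{x_0},\dots,\mu^{x_j}$ has mass at least $1-j\omega(r)\ge1/2$.

Let $Y$ be a maximal $r$-separated subset of $C$. The balls $\Ball(y,r)$ with $y\in Y$ cover $C$, and each point of $C$ lies in at most $\Gamma$ of the balls $\Ball(y,2r)$. Hence
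\[
\sum_{y\in Y}\underline\mu\bigl(G_\zeta(x_0)\in\Ball(y,r)\bigr)\ge\frac12,\qquad
\sum_{y\in Y}\nu(\Ball(y,2r))\le\Gamma .
\]
So for some $y\in Y$, the event $\{G_\zeta(x_0)\in\Ball(y,r)\}$ has $\underline\mu$-measure that is positive and at least $\nu(\Ball(y,2r))/(2\Gamma)$. Let $\hat\mu$ be the normalized restriction of $\underline\mu$ to this event, and let $\hat\nu=\nu(\,\cdot\mid\Ball(y,2r))$.

Under $\hat\mu$ each $G_\zeta(x_i)$ lies in $\Ball(y,2r)$, because $G_\zeta$ is $1$-Lipschitz. Since $\underline\mu\le\mu^{x_i}$, property (R1) shows that its law has a density $f_i\le2\Gamma$ with respect to $\hat\nu$. In particular $\int f_i^2\,d\hat\nu\le2\Gamma$.

Consider the affine map $\bar G(x)=\int G_\zeta(x)\,d\hat\mu(\zeta)$. By (R3) its linear part is within $a/2$ of $X$ in operator norm, so it is bounded below by $a/2$. Therefore
\begin{equation}\label{eq:low}
(a/2)^j\|\Delta(x_0,\dots,x_j)\|\le\|\Delta(\bar Gx_0,\dots,\bar Gx_j)\| .
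\end{equation}
On the other hand, $\bar Gx_i$ is the mean of the probability measure $f_i\hat\nu$. Since $\Delta$ is affine in each argument and alternating,
\begin{align*}
\Delta(\bar Gx_0,\dots,\bar Gx_j)
&=\int\Delta(y_0,\dots,y_j)\prod_{i=0}^jf_i(y_i)\,d\hat\nu^{\otimes(j+1)}\\
&=\frac1{(j+1)!}\int\Delta(y_0,\dots,y_j)\det[f_i(y_l)]_{i,l=0}^j\,d\hat\nu^{\otimes(j+1)} .
\end{align*}
In these integrals $\|\Delta(y_0,\dots,y_j)\|\le\vol_j(4r)$. By Lemma~\ref{lem:andreief}, the $L^2$ norm of the determinant is at most $\sqrt{(j+1)!}\,(2\Gamma)^{(j+1)/2}$. Together with \eqref{eq:low}, this gives, for all small $r$,
\[
\vol_j(r)\le\theta_j\vol_j(4r),\qquad
\theta_j=\Bigl(\frac2a\Bigr)^j\frac{(2\Gamma)^{(j+1)/2}}{\sqrt{(j+1)!}} .
\]
Neither $a$ nor $\Gamma$ depends on $j$, so $\theta_j^{1/j}\to0$. Choose $j$ with $\theta_j\le4^{-\tau j}$ and iterate the inequality, using that $\vol_j$ is bounded.
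\end{proof}

The updates shrink volumes at most exponentially fast. Comparing this with Proposition~\ref{prop:volume} gives our second main result.

\begin{theorem}\label{thm:quadratic}
Let $(z_t)$ be a strictly stationary $\beta$-mixing Markov chain, and let the losses be quadratic and satisfy Assumptions~\ref{A1}--\ref{A3}. If $\tilde\beta_n<1$ or $\tilde\phi_n<1$ for some $n$, then there is $d<\infty$ such that, for $\rho$-almost every $z$, the law $\pi_z$ is carried by an affine subspace of dimension at most $d$.
\end{theorem}

\begin{proof}
For $j\in\mathbb N$ and $c\in\mathbb Q\cap(0,1)$, let $J_{j,c}$ now be the set of $z$ such that
\[
\pi_z^{\otimes(j+1)}\bigl(\|\Delta(x_0,\dots,x_j)\|\ge c,\ \diam\{x_0,\dots,x_j\}\le1/c\bigr)\ge c .
\]
Let $C$ be given by Proposition~\ref{prop:pullback} for this family. Choose $\tau$ with $q^\tau<m$, and then $j$ as in Proposition~\ref{prop:volume}.

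Suppose that $\rho(J_{j,c})>0$ for some $c$. For infinitely many $t$ there are $z\in J_{j,c}$ and a composition $\Phi$ of $t$ updates with $\pi_z(\Phi^{-1}C)>1-c/(j+1)$. By a union bound, there are points $x_0,\dots,x_j\in\Phi^{-1}C$ with $\|\Delta(x_0,\dots,x_j)\|\ge c$ and diameter at most $1/c$. Their images lie in $C$ and have diameter at most $q^t/c$. The map $\Phi$ is affine, and its linear part is bounded below by $m^t$. Hence
\[
c\,m^{tj}\le\vol_j(q^t/c)=O(q^{\tau tj})
\]
for infinitely many $t$, which contradicts $q^\tau<m$.

So for almost every $z$, the map $\Delta$ vanishes $\pi_z^{\otimes(j+1)}$-almost everywhere. By continuity, any $j+1$ points of the support of $\pi_z$ are affinely dependent. We may take $d=j-1$.
\end{proof}

The subspace no longer depends on $z$ if the samples are independent or, more generally, if the absolutely continuous part of their transition kernel has a positive density. This covers the copula chains discussed in \cite{RS1}.

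\begin{corollary}\label{cor:invariant}
Under the hypotheses of Theorem~\ref{thm:quadratic}, suppose that $\rho\otimes\rho\ll\Law(z_0,z_1)$ and $\int\|B\|\,d\rho<\infty$. Let $w^\star$ be the zero of the mean gradient. Then there is a finite-dimensional subspace $L$ such that
\[
\nabla V_z(w^\star)\in L\quad\text{and}\quad A(z)L\subset L\qquad\text{for }\rho\text{-almost every }z .
\]
\end{corollary}

\begin{proof}
Let $S_z$ be the affine hull of the support of $\pi_z$. Given $(z_0,z_1)$, the iterate $w_0$ has law $\pi_{z_0}$, and $F_{z_0}(w_0)\in S_{z_1}$ almost surely. Thus $F_{z_0}(S_{z_0})\subset S_{z_1}$ almost surely. The map $F_{z_0}$ is injective, and the finite dimensions of $S_{z_0}$ and $S_{z_1}$ have the same law, so equality holds.

It follows that $F_z(S_z)=S_{z'}$ for $\rho\otimes\rho$-almost every $(z,z')$. Hence $S_z$ equals one affine subspace $S$ almost everywhere, and $F_z(S)=S$. The contraction $\int F_z\,d\rho$ maps $S$ into itself, so its fixed point $w^\star$ lies in $S$. Take $L=S-w^\star$.
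\end{proof}

\begin{remark}
The proofs of Theorems~\ref{thm:general} and~\ref{thm:quadratic} do not use that $F_z$ is a gradient step. They apply to any recursion by Fr\'echet differentiable, respectively affine, maps that satisfy \eqref{eq:bilip}, have a logarithmic moment, and have a norm-separable set of derivatives. This includes random coefficient autoregressions in Hilbert spaces whose operators are not symmetric.
\end{remark}

\section{Mixing criteria based on the dimension}\label{sec:criteria}
Finite dimension alone does not imply mixing, as \cite{And} shows. For two standard algorithms, however, it is the only condition. The converse implications rest on the usual density argument, which we record first.

\begin{lemma}\label{lem:suff}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $L\subset W$ be a finite-dimensional subspace. Suppose that, for some $n$, the law of $(s_0,z_n,w_n)$ restricted to an event of probability greater than $\beta_n$ is absolutely continuous with respect to $\Law(s_0,z_n)\otimes\Leb_L$. Then $(s_t)$ is $\beta$-mixing.
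\end{lemma}

\begin{proof}
By the Markov property, $\TV(\Law(s_0,z_n),\pi\otimes\rho)=\beta_n$. So the singular part of $\Law(s_0,z_n)$ has mass at most $\beta_n$. Hence $\Law(s_0,s_n)$ dominates a nonzero measure $f\cdot(\pi\otimes\sigma)$, where $\sigma=\rho\otimes\Leb_L$. Taking second marginals gives $\pi\ge\bar f\sigma$ with $\bar f=\int f(s,\cdot)\,d\pi(s)$. Therefore $f\cdot(\pi\otimes\sigma)\ll\pi\otimes\pi$, and $\tilde\beta_n<1$. Now apply \eqref{eq:01}.
\end{proof}

In the next two corollaries, $(x_t)$ is a strictly stationary $\beta$-mixing Markov chain, $(\xi_t)$ is an i.i.d.\ sequence independent of it, and $z_t=(x_t,\xi_t)$.

\begin{corollary}\label{cor:noise}
Let $V_{(x,\xi)}(w)=U_x(w)+\langle\xi,w\rangle$ satisfy Assumptions~\ref{A1}--\ref{A3}. Suppose that every finite-dimensional orthogonal projection of $\xi_0$ has a Lebesgue density. If $\dim W<\infty$, then $(s_t)$ is $\beta$-mixing. Otherwise $\tilde\beta_n=\tilde\phi_n=1$ for all $n$.
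\end{corollary}

\begin{proof}
We have $w_n=w_{n-1}-\gamma\nabla U_{x_{n-1}}(w_{n-1})-\gamma\xi_{n-1}$. For $n\ge2$ the last term is independent of $(s_0,z_n,x_{n-1},w_{n-1})$. If $\dim W<\infty$, Lemma~\ref{lem:suff} applies with $L=W$ as soon as $\beta_n<1$.

If $\dim W=\infty$, fix any $d$ and an orthogonal projection of rank $d+1$. The same formula shows that the image of almost every $\pi_z$ has a density. So $\pi_z$ is not carried by a set of Hausdorff dimension at most $d$, and Theorem~\ref{thm:general} gives the claim.
\end{proof}

\begin{corollary}\label{cor:kernel}
Let $W=\mathcal H_K$ be the separable reproducing kernel Hilbert space of a bounded measurable kernel $K$. Let $y_t=f_\rho(x_t)+\xi_t$, where the real variable $\xi_0$ has a Lebesgue density and $\mathbb E\log^+|y_0|<\infty$. Consider
\[
V_z(f)=\tfrac12(f(x)-y)^2+\tfrac\lambda2\|f\|_K^2,\qquad\lambda>0,\quad
0<\gamma<\frac1{\lambda+\sup_xK(x,x)} .
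\]
If $L_K=\mathbb E[K_{x_0}\otimes K_{x_0}]$ has finite rank, then $(s_t)$ is $\beta$-mixing. Otherwise $\tilde\beta_n=\tilde\phi_n=1$ for all $n$.
\end{corollary}

\begin{proof}
Assumptions~\ref{A1}--\ref{A3} hold. The update is $w_{t+1}=M_tw_t+\gamma y_tK_{x_t}$, where $M_t=(1-\gamma\lambda)I-\gamma K_{x_t}\otimes K_{x_t}$. Hence $w_n$ is affine in $(\xi_1,\dots,\xi_{n-1})$, and the coefficient of $\xi_i$ is
\[
\gamma M_{n-1}\cdots M_{i+1}K_{x_i}\in\gamma(1-\gamma\lambda)^{n-1-i}K_{x_i}+\operatorname{span}(K_{x_{i+1}},\dots,K_{x_{n-1}}).
\]
These coefficients span $H_n=\operatorname{span}(K_{x_1},\dots,K_{x_{n-1}})$. Condition on all the inputs and all the other noise variables, which determine $s_0$ and $z_n$. Then $w_n$ has a density on a translate of $H_n$.

The space $H_n$ is the range of $(n-1)^{-1}\sum_{i=1}^{n-1}K_{x_i}\otimes K_{x_i}$. By the ergodic theorem, this operator converges almost surely to $L_K$ in Hilbert--Schmidt norm. If some coefficient of $(s_t)$ is less than one, Theorem~\ref{thm:quadratic} gives $\dim H_n\le d$ almost surely for all $n$, and so $L_K$ has rank at most $d$.

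Conversely, suppose that $L_K$ has finite-dimensional range $L$. Then all $K_{x_t}$ and $w_t$ lie in $L$ almost surely, and $\mathbb P(H_n=L)\to1$. For large $n$, Lemma~\ref{lem:suff} applies to the event $\{H_n=L\}$.
\end{proof}

\begin{remark}
Section~\ref{ex:gauss} shows that strong mixing imposes no restriction on the dimension. Two more features of the theorems are necessary, already for $A(z)=\eta I$. Let $(\xi_t)$ be bounded i.i.d.\ vectors whose finite-dimensional projections have densities, with $\dim W=\infty$.
\begin{enumerate}[(i)]
\item At the boundary $\gamma=1/\eta$, the choice $z_t=\xi_t$ and $-\gamma B(z_t)=\xi_t$ gives $w_{t+1}=\xi_t$. Then $\tilde\phi_2=0$, although $\pi_z=\Law(\xi_0)$.
\item For $\gamma<1/\eta$, the choice $z_t=(\xi_t,\xi_{t+1})$ and $-\gamma B(z_t)=\xi_{t+1}-m\xi_t$ gives $w_t=\xi_t$. Again $\tilde\phi_2=0$. Each $\pi_z$ is a point mass, but the unconditional law of $w_t$ is infinite-dimensional.
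\end{enumerate}
\end{remark}

Finally, separability cannot be dropped.

\begin{proposition}\label{prop:counter}
There are quadratic losses with bounded $B$ that satisfy Assumptions~\ref{A1} and~\ref{A2}, and a strictly stationary sample chain, with the following properties. The chain $(s_t)$ is exponentially $\phi$-mixing. For all $z$ in a set of positive measure, $\pi_z$ is not carried by any set of finite Hausdorff dimension.
\end{proposition}

\begin{proof}
Regard $H=\ell^2(\mathbb Z;\mathbb C)$, with standard vectors $e_i$, as a real Hilbert space. Put $W=H\otimes\mathbb R^2$, and identify $H$ with $H\otimes(1,0)$. By Lemma~\ref{lem:ballantine}, the matrix $-I$ on $\mathbb R^2$ is a product of five positive definite matrices $P_l$. Choose $\Lambda\ge1$ such that their spectra lie in $[1/\Lambda,\Lambda]$. If $\Pi_+$ and $\Pi_-$ are complementary orthogonal projections of $H$, then the reflection $(\Pi_+-\Pi_-)\otimes I$ is the product of the five positive operators $\Pi_+\otimes I+\Pi_-\otimes P_l$.

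For a sequence $\varsigma$ of unit complex numbers, let $(U_\varsigma w)_i=\varsigma_iw_{i-1}$. This is the composition of the four reflections that send $(w_i)$ to $(w_{-i})$, $(w_{1-i})$, $(\bar w_i)$ and $(\varsigma_i\bar w_i)$, applied in this order. So $U_\varsigma\otimes I$ is a product of $20$ positive operators, or of $21$ if we add the identity. Put $c=(2\Lambda)^{-21}$. For $\ell\in\{20,21\}$, multiply each of the $\ell$ factors by $c^{1/\ell}$. The resulting operators have spectra in $[c^{1/20}/\Lambda,1/2]$, and their product is $cU_\varsigma\otimes I$. For any fixed $\gamma$, they are of the form $I-\gamma A$ with $A$ as in Assumption~\ref{A2}.

Let the samples run through independent cycles, in the stationary regime. Each cycle draws $\ell$ and the entries of $\varsigma$ independently and uniformly, and then applies the $\ell$ factors in order. Its last step also adds $\varsigma_0e_0$; at the other steps $B=0$. The state $z_t$ consists of $\varsigma$, $\ell$ and the position in the cycle.

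A cycle acts on $H$ by $w\mapsto cU_\varsigma w+\varsigma_0e_0$. After a cycle, the stationary iterate is therefore $\sum_{i\ge0}c^i\upsilon_ie_i$ with $|\upsilon_i|=1$. The fresh $\varsigma$ makes the $\upsilon_i$ i.i.d.\ uniform and independent of all earlier cycles and of all cycle lengths. For $n\ge63$, a complete cycle lies between the cycles that contain times $0$ and $n$. Hence $s_n$ is independent of $s_0$ given the length and position at time $n$. Length and position form a finite irreducible aperiodic chain, so $\tilde\phi_n$ decays exponentially.

When $z$ is the first state of a cycle, $\pi_z$ is the law of $\sum_{i\ge0}c^i\upsilon_ie_i$. For every $d$, the real parts of the coordinates $0,\dots,d$ have a joint density. So $\pi_z$ is not carried by a set of Hausdorff dimension at most $d$.
\end{proof}

\section{Conclusion}
Under Assumptions~\ref{A1}--\ref{A3}, constant step-size SS-MGD inherits $\phi$- or $\beta$-mixing from its samples only if the iterate, given the current sample, has finitely many degrees of freedom. For quadratic losses these lie in a finite-dimensional affine subspace. In all other cases every coefficient equals one. Tools that require $\phi$- or $\beta$-mixing can then be applied to the samples, but not to the joint chain of samples and iterates.

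Three questions remain open. Our proof gives no effective bound on $d$, because it uses compactness and Lusin's theorem. The example in Proposition~\ref{prop:counter} relies on dependent samples, and we do not know whether Assumption~\ref{A3} is needed for independent ones. Finally, we have not classified the finite-dimensional quadratic problems that are $\beta$-mixing when the noise has no density.

\appendix
\section{Some established results}\label{app}

\begin{lemma}[Berbee \cite{Ber}; see {\cite[Section 4]{Bra}}]\label{lem:01}
If a strictly stationary sequence is mixing in the ergodic-theoretic sense, then its $\beta$-mixing coefficients either tend to $0$ or are all equal to $1$.
\end{lemma}

\begin{lemma}[Maurey; see \cite{Pis}]\label{lem:maurey}
Let $S\subset\Ball(0,r)\subset W$, $v\in\conv S$ and $N\in\mathbb N$. There are $h_1,\dots,h_N\in S$ with $\|Nv-\sum_ih_i\|\le\sqrt N\,r$.
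\end{lemma}

\begin{proof}
For i.i.d.\ $h_i\in S$ with mean $v$, we have $\mathbb E\|Nv-\sum_ih_i\|^2\le Nr^2$.
\end{proof}

\begin{lemma}[Borsuk--Ulam; see \cite{Mat}]\label{lem:borsuk}
Every odd continuous map from $\mathbb S^k$ to $\mathbb R^k$ has a zero.
\end{lemma}

\begin{lemma}[Andr\'eief's identity, see \cite{For}, and Hadamard's inequality]\label{lem:andreief}
For real functions $f_0,\dots,f_j\in L^2(\nu)$,
\[
\frac1{(j+1)!}\int\bigl(\det[f_i(y_l)]_{i,l=0}^j\bigr)^2\,d\nu^{\otimes(j+1)}
=\det[\langle f_i,f_l\rangle]_{i,l=0}^j\le\prod_{i=0}^j\|f_i\|^2_{L^2(\nu)} .
\]
\end{lemma}

\begin{lemma}[Ballantine \cite{Bal}]\label{lem:ballantine}
Every real $2\times2$ matrix with positive determinant is a product of five real symmetric positive definite matrices.
\end{lemma}

\end{document}
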